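\documentclass[11pt,aps,pra,notitlepage,tightenlines,nofootinbib]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bbm,braket}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{Def}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\ens}{\varepsilon^{\mathrm{NS}}}
\newcommand{\ensa}{\varepsilon^{\mathrm{NS,a}}}
\newcommand{\Ens}{E^{\mathrm{NS}}}
\newcommand{\Ensa}{E^{\mathrm{NS,a}}}
\newcommand{\leqt}[1]{\stackrel{\text{#1}}{\leq}}
\newcommand{\geqt}[1]{\stackrel{\text{#1}}{\geq}}

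\begin{document}

\title{An elementary proof of the zero-rate coding theorem\\ for the quantum umlaut information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Girardi, Oufkir, Regula, Tomamichel, Berta and Lami [arXiv:2503.21479] proved that the zero-rate error exponent of a finite-dimensional quantum channel, for classical communication with activated non-signalling assistance, equals its regularised umlaut information. They also showed that the regularisation can be dropped for classical-quantum channels. We give a short proof of the whole theorem, including the case of an infinite exponent. Its main ingredient is the explicit test $X^{s/2}(X+Y)^{-s}X^{s/2}$, which is dominated by a tensor power whenever $X$ and $Y$ are tensor powers. Achievability then reduces to a first-order Taylor expansion on a single copy. The only matrix inequalities that we quote are the L\"owner--Heinz inequality and data processing for the relative entropy. We need no R\'enyi divergence, minimax theorem, semi-definite duality or pinching. By a separate short argument, we show that activation can be removed at the cost of a factor of three in the number of messages, so that the theorem also holds for plain non-signalling codes.
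\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

The zero-rate error exponent of a channel describes how fast the decoding error can decay when the communication rate is allowed to be arbitrarily small. Its study goes back to Shannon, Gallager and Berlekamp~\cite{SGB}. Girardi et al.\ determined it for classical channels with non-signalling assistance~\cite{umlaut}, and for quantum channels with activated non-signalling assistance~\cite{qumlaut}. In the activated setting, the parties may borrow a noiseless classical channel and must repay its capacity afterwards. The answer is expressed through the \emph{umlaut information}
\begin{equation}\label{eq:U}
U(A;B)_\rho\coloneqq\min_{\sigma_B}D(\rho_A\otimes\sigma_B\|\rho_{AB})\,,
\end{equation}
where $D$ is the quantum relative entropy and $\sigma_B$ ranges over states. Optimising over the inputs of a channel $\NN$ gives a quantity $U(\NN)$, and the main theorem of~\cite{qumlaut} identifies the exponent with $U^\infty(\NN)=\lim_n\frac1nU(\NN^{\otimes n})$. Subsequent work has considered a doubly minimised variant of~\eqref{eq:U}~\cite{tumula} and the problem of estimating it~\cite{estimation}.

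The difficult half of the theorem is achievability. It requires one test that separates $\rho_{AB}^{\otimes n}$ from all the states $\rho_A^{\otimes n}\otimes\sigma_{B^n}$, however correlated $\sigma_{B^n}$ may be. In~\cite{qumlaut} this test is obtained indirectly. A minimax argument fixes $\sigma_{B^n}$. A bound resting on the trace inequality of Audenaert et al.~\cite{Audenaert} then brings in the Petz--R\'enyi divergences. The resulting R\'enyi umlaut information is computed in closed form and shown to be additive, and a second minimax theorem~\cite{MosonyiHiai} controls the limit in which its order tends to one.

The other routes that we know of are also indirect. The achievability bound of Oufkir, Tomamichel and Berta~\cite{OTB} combines semi-definite duality, the same trace inequality, and additivity of a R\'enyi mutual information. As noted in~\cite{qumlaut}, the testing problem at constant error is also covered by the generalised quantum Sanov theorem~\cite{LBR} (see also~\cite{Lami}), which is a substantial result in itself. It is natural to ask whether a suitable test can be written down and checked by hand.

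\subsection{Approach}

For positive definite operators $X,Y$ and $s\in(0,1]$, consider
\begin{equation}\label{eq:T}
T\coloneqq X^{s/2}(X+Y)^{-s}X^{s/2}.
\end{equation}
A few lines show that
\begin{equation}
0\le T\le\id,\qquad T\le X^{s/2}Y^{-s}X^{s/2},\qquad \Tr[X(\id-T)]\le s\Tr Y.
\end{equation}
Suppose for the moment that $\rho=\rho_{AB}$ has full rank, and let $\tau=\rho_A\otimes\sigma_B$ be optimal in~\eqref{eq:U}. Take $X=\rho^{\otimes n}$ and $Y=e^{-n\lambda}\tau^{\otimes n}$. The last inequality bounds one error probability by $e^{-n\lambda}$. The middle one bounds $T$ by a tensor power \emph{as an operator}, so it deals with every $\sigma_{B^n}$ at once. It only remains to examine a single tensor factor for small $s$, and to first order in $s$ non-commutativity plays no role.

The closest earlier argument is the proof of the direct part of the quantum Stein's lemma by Ogawa and Hayashi~\cite{OgawaHayashi}, which builds on~\cite{Hayashi}. Operators of the form $X^{s/2}Y^{-s}X^{s/2}$, the operator monotonicity of $-t^{-s}$ and the expansion at $s=0$ all appear there. Those authors treat two simple hypotheses, using a pinched projective test and a count of eigenvalues. The test~\eqref{eq:T} makes the pinching and the counting unnecessary. Testing a convex family through its member closest in relative entropy is a classical idea~\cite{Csiszar}, and the formula for that member in our setting is taken from~\cite{qumlaut}. Finally, for $s=1$ we have $T=VV^\dagger$, where $V=X^{1/2}(X+Y)^{-1/2}$ is the contraction used by Datta and Renner~\cite{DattaRenner} and $V^\dagger V$ is the pretty good measurement~\cite{Belavkin,HW}. We are not aware of an earlier use of~\eqref{eq:T} with $s<1$.

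\subsection{Overview of results}

Our main result is a new proof of the coding theorem of~\cite{qumlaut} (Theorem~\ref{thm:main}). It states that every finite-dimensional quantum channel satisfies
\begin{equation}\label{eq:intro}
\Ensa(0^+,\NN)=\Ensa_0(\NN)=U^\infty(\NN)\,,
\end{equation}
and that $U^\infty(\NN)=U(\NN)$ if $\NN$ is classical-quantum. The two exponents refer to a vanishing rate and to a large constant number of messages, respectively.

The simplification lies mainly in Lemma~\ref{lem:test} and Proposition~\ref{prop:test}, which replace both minimax arguments and the whole R\'enyi analysis. We also work with blocks of channel uses from the start. This removes the need to prove weak additivity of the exponents or super-additivity of $U$, and the existence of the limit $U^\infty$ comes out of the proof. The converse is the usual data-processing argument, as in~\cite{qumlaut}. The correspondence between codes and tests is known~\cite{MW,WXD,WFT} and is quoted in~\cite{qumlaut}; we include a direct proof (Lemma~\ref{lem:meta}).

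Independently of the main proof, we show in Proposition~\ref{prop:activation} that the optimal error probabilities with and without activation obey
\begin{equation}
\ensa(M,\NN)\le\ens(M,\NN)\le\ensa(3M,\NN)
\end{equation}
for any number $M\ge2$ of messages. Hence~\eqref{eq:intro} remains true without activation, which answers a question raised in~\cite{qumlaut}.

Section~\ref{sec:states} constructs the test for bipartite states, Section~\ref{sec:channels} applies it to channels, and Section~\ref{sec:outlook} discusses the limits of the method.

\section{An explicit test for bipartite states}\label{sec:states}

\subsection{Notation and preliminaries}

Hilbert spaces are finite dimensional, logarithms are natural, and $\|\cdot\|$ is the operator norm. Tensor factors equal to the identity are often omitted. A \emph{test} is an operator $T$ with $0\le T\le\id$. For a state $\tau$ and an operator $\gamma\ge0$, not necessarily normalised, we set $D(\tau\|\gamma)\coloneqq\Tr[\tau(\log\tau-\log\gamma)]$ if $\supp\tau\subseteq\supp\gamma$, and $D(\tau\|\gamma)\coloneqq+\infty$ otherwise. We use two textbook facts.
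\begin{itemize}
\item \emph{L\"owner--Heinz inequality}~\cite[Section~V.1]{Bhatia}: if $0<X\le Z$ and $s\in[0,1]$, then $Z^{-s}\le X^{-s}$.
\item \emph{Data processing}~\cite{Lindblad}: $D(\mathcal{M}(\tau)\|\mathcal{M}(\rho))\le D(\tau\|\rho)$ for all states $\tau,\rho$ and all channels $\mathcal{M}$.
\end{itemize}

Given a state $\omega$ on $A$, we denote the partial average of an operator $X_{AB}$ by
\begin{equation}
\EE_\omega(X)\coloneqq\Tr_A\big[\omega^{1/2}X\omega^{1/2}\big].
\end{equation}
This is the operator on $B$ determined by $\Tr[\sigma\,\EE_\omega(X)]=\Tr[(\omega\otimes\sigma)X]$ for all $\sigma$. The map $\EE_\omega$ preserves the operator order, and it satisfies $\EE_\omega(\id_A\otimes Y_B)=Y_B$ and $\EE_{\omega\otimes\omega'}(X\otimes X')=\EE_\omega(X)\otimes\EE_{\omega'}(X')$.

\subsection{Definition and basic properties}

\begin{lemma}[Properties of the test]\label{lem:test}
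Let $X,Y>0$ and $s\in(0,1]$. Then $T\coloneqq X^{s/2}(X+Y)^{-s}X^{s/2}$ is a test, and
\begin{equation}
T\le X^{s/2}Y^{-s}X^{s/2},\qquad \Tr[X(\id-T)]\le s\Tr Y.
\end{equation}
\end{lemma}

\begin{proof}
By the L\"owner--Heinz inequality, the positive operator $(X+Y)^{-s}$ is bounded above by both $X^{-s}$ and $Y^{-s}$. Conjugating by $X^{s/2}$ gives $0\le T\le\id$ and the first inequality.

For the second we argue as in the proof of Klein's inequality. Convexity gives $t^{-s}\ge1-s(t-1)$ for $t>0$. Setting $t=z/x$, we get $x^{1+s}z^{-s}\ge x-s(z-x)$ for all $x,z>0$. With the spectral decompositions $X=\sum_ix_iP_i$ and $X+Y=\sum_jz_jQ_j$, we have $\Tr[P_iQ_j]\ge0$, and so
\begin{equation}
\Tr[XT]=\sum_{i,j}x_i^{1+s}z_j^{-s}\Tr[P_iQ_j]\ge\sum_{i,j}\big(x_i-s(z_j-x_i)\big)\Tr[P_iQ_j]=\Tr X-s\Tr Y.
\end{equation}
\end{proof}

\subsection{Application to composite hypothesis testing}

\begin{prop}[Achievability of the umlaut information]\label{prop:test}
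Let $\rho=\rho_{AB}$ be a state and let $\lambda<U(A;B)_\rho$ be a real number. There exist $r_0>0$ and tests $T_n$ on $A^nB^n$ such that, for all $n\ge1$,
\begin{equation}
\Tr\big[\rho^{\otimes n}(\id-T_n)\big]\le e^{-n\lambda},\qquad \EE_{\rho_A^{\otimes n}}(T_n)\le e^{-nr_0}\,\id_{B^n}.
\end{equation}
\end{prop}

\begin{proof}
Restricting $A$ to the support of $\rho_A$, and extending the tests by zero afterwards, we may assume that $\rho_A>0$. Write $\EE=\EE_{\rho_A}$.

\medskip\noindent\textbf{First step: passing to full rank.}
As $\delta\downarrow0$, the quantity $D(\rho_A\otimes\sigma\|\rho+\delta\id)$ increases to $D(\rho_A\otimes\sigma\|\rho)>\lambda$, as one sees in an eigenbasis of $\rho$. For $\delta>0$ it is continuous in the state $\sigma$. The sets $\{\sigma:D(\rho_A\otimes\sigma\|\rho+\delta\id)\le\lambda\}$ are thus compact and nested, with empty intersection, so one of them is empty. For that $\delta$, the operator $\gamma\coloneqq\rho+\delta\id>0$ satisfies
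\begin{equation}\label{eq:gamma}
D(\rho_A\otimes\sigma\|\gamma)>\lambda\qquad\text{for all states }\sigma\text{ on }B.
\end{equation}

\medskip\noindent\textbf{Second step: one copy.}
Following the formula for the umlaut-marginal in~\cite{qumlaut}, define
\begin{equation}
H\coloneqq\EE(\log\gamma-\log\rho_A),\qquad u\coloneqq-\log\Tr e^{H},\qquad \sigma\coloneqq e^{u}e^{H},\qquad \tau\coloneqq\rho_A\otimes\sigma.
\end{equation}
Then $\tau$ is a full-rank state with $\log\tau=\log\rho_A+H+u\id$, whence
\begin{equation}\label{eq:flat}
\EE(\log\tau-\log\gamma)=u\,\id_B.
\end{equation}
Multiplying by $\sigma$ and taking the trace gives $u=D(\tau\|\gamma)$, so $u>\lambda$ by~\eqref{eq:gamma}. As $s\to0$, we have
\begin{equation}
G_s\coloneqq e^{s\lambda}\,\gamma^{s/2}\tau^{-s}\gamma^{s/2}=\id+s\,(\lambda\id+\log\gamma-\log\tau)+O(s^2),
\end{equation}
and~\eqref{eq:flat} turns this into $\EE(G_s)=\big(1-s(u-\lambda)\big)\id_B+O(s^2)$. We can therefore fix $s\in(0,1]$ and $r_0>0$ such that $\EE(G_s)\le e^{-r_0}\id_B$.

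\medskip\noindent\textbf{Third step: many copies.}
Let $T_n$ be the test of Lemma~\ref{lem:test} for $X=\gamma^{\otimes n}$ and $Y=e^{-n\lambda}\tau^{\otimes n}$. Since $\rho^{\otimes n}\le\gamma^{\otimes n}$, the lemma gives
\begin{equation}
\Tr\big[\rho^{\otimes n}(\id-T_n)\big]\le\Tr[X(\id-T_n)]\le s\Tr Y\le e^{-n\lambda}.
\end{equation}
It also gives $T_n\le G_s^{\otimes n}$, so that $\EE_{\rho_A^{\otimes n}}(T_n)\le\EE(G_s)^{\otimes n}\le e^{-nr_0}\id_{B^n}$.
\end{proof}

\begin{rem}
The second bound says that $\Tr[(\rho_A^{\otimes n}\otimes\sigma_{B^n})T_n]\le e^{-nr_0}$ for every state $\sigma_{B^n}$. Proposition~\ref{prop:test} therefore also proves the direct part of the hypothesis-testing interpretation of $U(A;B)_\rho$ given in~\cite{qumlaut}.
\end{rem}

\section{The zero-rate exponent of a quantum channel}\label{sec:channels}

\subsection{Definitions}

Let $\NN=\NN_{A\to B}$ be a channel, let $A'$ be a copy of $A$, and let $J\coloneqq\sum_{i,j}\ket{i}\!\bra{j}_{A'}\otimes\NN(\ket{i}\!\bra{j})$ be the Choi matrix. For a state $\omega$ on $A'$, sending the $A$ part of its canonical purification through $\NN$ produces the state
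\begin{equation}
\omega^{(\NN)}_{A'B}\coloneqq\omega^{1/2}J\omega^{1/2},
\end{equation}
whose marginal on $A'$ is $\omega$.

\begin{Def}[Channel umlaut information~\cite{qumlaut}]
We set
\begin{equation}
U(\NN)\coloneqq\sup_\omega\min_\sigma D\big(\omega\otimes\sigma\,\big\|\,\omega^{(\NN)}\big),\qquad U^\infty(\NN)\coloneqq\lim_{n\to\infty}\frac1nU(\NN^{\otimes n}),
\end{equation}
where $\omega$ and $\sigma$ range over the states of $A'$ and $B$, respectively.
\end{Def}

A \emph{non-signalling code} with $M$ messages is a bipartite channel that takes a message $m$ from Alice and the system $B$ from Bob, and returns the system $A$ to Alice and a guess $m'$ to Bob. Neither party's reduced output may depend on the other's input~\cite{LM,DW}. Dephasing the message and the guess affects neither this property nor the error probability, so a code is a family of completely positive maps $\Pi_{m'|m}$ from $B$ to $A$. Regard their transposed Choi matrices $\Lambda_{m'|m}\coloneqq\big(\sum_{i,j}\Pi_{m'|m}(\ket{i}\!\bra{j})\otimes\ket{i}\!\bra{j}_B\big)^{\intercal}$ as operators on $A'B$. The defining conditions then read
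\begin{equation}\label{eq:NS}
\Lambda_{m'|m}\ge0,\qquad \sum_{m'}\Lambda_{m'|m}=\omega_m\otimes\id_B,\qquad \Tr_{A'}\Lambda_{m'|m}=F_{m'},
\end{equation}
for some states $\omega_m$ and some operators $F_{m'}$ independent of $m$. They imply $\sum_{m'}F_{m'}=\id_B$. When the code is used with $\NN$, the message $m$ is decoded as $m'$ with probability $\Tr[J\Lambda_{m'|m}]$.

\begin{Def}[Error probabilities and exponents]
Let $\ens(M,\NN)$ be the infimum of $1-\frac1M\sum_m\Tr[J\Lambda_{m|m}]$ over non-signalling codes with $M$ messages. Its activated version is
\begin{equation}
\ensa(M,\NN)\coloneqq\inf_{K\ge1}\ens(MK,\NN\otimes\mathrm{Id}_K),
\end{equation}
where $\mathrm{Id}_K$ is the noiseless classical channel on $K$ symbols. The exponent at rate $r>0$ and the two zero-rate exponents are
\begin{align}
\Ensa(r,\NN)&\coloneqq\liminf_{n\to\infty}-\frac1n\log\ensa\big(\lfloor e^{rn}\rfloor,\NN^{\otimes n}\big),\\
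\Ensa(0^+,\NN)&\coloneqq\liminf_{r\to0^+}\Ensa(r,\NN),\\
\Ensa_0(\NN)&\coloneqq\liminf_{M\to\infty}\,\liminf_{n\to\infty}-\frac1n\log\ensa\big(M,\NN^{\otimes n}\big).
\end{align}
The exponents $\Ens(r,\NN)$, $\Ens(0^+,\NN)$ and $\Ens_0(\NN)$ are defined in the same way from $\ens$.
\end{Def}

\subsection{Codes and tests}

Suppose that $L\ge2$ is an integer and that a test $T$ on $A'B$ satisfies the equality $\EE_\omega(T)=\id_B/L$. Then, as in~\cite{WXD}, the operators
\begin{equation}\label{eq:code}
\Lambda_{m|m}\coloneqq\omega^{1/2}T\omega^{1/2},\qquad \Lambda_{m'|m}\coloneqq\frac{\omega^{1/2}(\id-T)\omega^{1/2}}{L-1}\quad(m'\ne m)
\end{equation}
obey~\eqref{eq:NS} with $\omega_m=\omega$ and $F_{m'}=\id_B/L$. They form a code with $L$ messages and error probability $\Tr[\omega^{(\NN)}(\id-T)]$.

Wang, Fang and Tomamichel~\cite{WFT} showed that activation relaxes this equality to an inequality, which gives the converse bound of Matthews and Wehner~\cite{MW}. The first half of the proof below is their construction. In the second half we average the code directly, where they use the dual semi-definite program.

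\begin{lemma}[Meta-converse~\cite{MW,WFT}]\label{lem:meta}
For every channel $\NN$ and every integer $M\ge1$,
\begin{equation}\label{eq:meta}
\ensa(M,\NN)=\inf\Big\{\Tr\big[\omega^{(\NN)}(\id-T)\big]\,:\ \omega\text{ a state},\ T\text{ a test},\ \EE_\omega(T)\le\tfrac1M\id_B\Big\}.
\end{equation}
In particular, $\ensa(M,\NN)$ is non-decreasing in $M$.
\end{lemma}

\begin{proof}
The Choi matrix of $\mathrm{Id}_K$ is the projector $P=\sum_{k=1}^K\proj{kk}_{C'C}$, where $C$ is the output system.

Let $(\omega,T)$ be feasible in~\eqref{eq:meta}, and take $K=2$. Consider the state $\tilde\omega\coloneqq\omega\otimes\frac12\id_{C'}$ and the test
\begin{equation}
\tilde T\coloneqq T\otimes P+\id_{A'}\otimes\big(\tfrac1M\id_B-\EE_\omega(T)\big)\otimes(\id-P).
\end{equation}
Since $\Tr_{C'}P=\Tr_{C'}[\id-P]=\id_C$, we have $\EE_{\tilde\omega}(\tilde T)=\frac1{2M}\id_{BC}$. Thus~\eqref{eq:code} gives a code for $\NN\otimes\mathrm{Id}_2$ with $2M$ messages. The output state associated with $\tilde\omega$ is $\omega^{(\NN)}\otimes\frac12P$, so the error probability is $\Tr[\omega^{(\NN)}(\id-T)]$.

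Conversely, take any code for $\NN\otimes\mathrm{Id}_K$ with $MK$ messages, and set
\begin{equation}
\Lambda\coloneqq\frac1{MK}\sum_{m,k}\bra{kk}\Lambda_{m|m}\ket{kk}_{C'C},\qquad \omega\coloneqq\frac1{MK}\sum_m\Tr_{C'}\omega_m.
\end{equation}
The success probability is $\Tr[J\Lambda]$. The conditions~\eqref{eq:NS} give $0\le\Lambda\le\omega\otimes\id_B$ and
\begin{equation}
\Tr_{A'}\Lambda\le\frac1{MK}\sum_{m,k}\bra{k}F_m\ket{k}_C=\frac1M\id_B.
\end{equation}
With the inverse taken on the support, $T\coloneqq\omega^{-1/2}\Lambda\,\omega^{-1/2}$ is therefore a test. It satisfies $\EE_\omega(T)=\Tr_{A'}\Lambda\le\frac1M\id_B$ and $\Tr[\omega^{(\NN)}T]=\Tr[J\Lambda]$.
\end{proof}

\subsection{The coding theorem}

\begin{tcolorbox}[colback=gray!4,colframe=gray!50]
\begin{thm}[Zero-rate coding theorem~\cite{qumlaut}]\label{thm:main}
For every finite-dimensional quantum channel $\NN$, the limit $U^\infty(\NN)$ exists in $[0,+\infty]$, and
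\begin{equation}\label{eq:main}
\Ensa(0^+,\NN)=\Ensa_0(\NN)=U^\infty(\NN).
\end{equation}
If $\NN$ is classical-quantum, the common value is $U(\NN)$.
\end{thm}
\end{tcolorbox}

\begin{proof}
We will establish the chain
\begin{equation}\label{eq:chain}
\sup_{k\ge1}\frac1kU(\NN^{\otimes k})\ \le\ \Ensa(0^+,\NN)\ \le\ \Ensa_0(\NN)\ \le\ \liminf_{n\to\infty}\frac1nU(\NN^{\otimes n}).
\end{equation}
The supremum of a sequence is at least its limit superior, so~\eqref{eq:chain} proves both the existence of the limit and~\eqref{eq:main}. The middle inequality holds because $\ensa$ is non-decreasing in the number of messages and $\lfloor e^{rn}\rfloor$ eventually exceeds any fixed $M$.

\medskip\noindent\textbf{First step: lower bound.}
Fix $k\ge1$ and a real number $\lambda<U(\NN^{\otimes k})$. Choose a state $\omega$ on $A'^k$ whose output state under $\NN^{\otimes k}$ has umlaut information larger than $\lambda$. Proposition~\ref{prop:test}, applied to this output state, provides $r_0>0$ and tests $T_\ell$. Given $n\ge k$, put $\ell=\lfloor n/k\rfloor$. Use $\omega^{\otimes\ell}$ and $T_\ell$ on the first $k\ell$ channels, and any state and the identity test on the remaining ones. By Lemma~\ref{lem:meta},
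\begin{equation}
\ensa(M,\NN^{\otimes n})\le e^{-\ell\lambda}\qquad\text{whenever }M\le e^{\ell r_0}.
\end{equation}
If $0<r<r_0/k$, this applies to $M=\lfloor e^{rn}\rfloor$ for all large $n$, and so $\Ensa(r,\NN)\ge\lambda/k$. Hence $\Ensa(0^+,\NN)\ge\lambda/k$. Taking the supremum over $\lambda$ and $k$ gives the first inequality in~\eqref{eq:chain}, whether or not its left-hand side is finite.

\medskip\noindent\textbf{Second step: upper bound.}
Let $M\ge2$, and let $(\omega,T)$ be feasible in~\eqref{eq:meta}, with value $\varepsilon$. For every state $\sigma$ we have $p\coloneqq\Tr[(\omega\otimes\sigma)(\id-T)]\ge1-\frac1M$. Therefore
\begin{equation}
D\big(\omega\otimes\sigma\,\big\|\,\omega^{(\NN)}\big)\geqt{(i)}p\log\frac p\varepsilon+(1-p)\log\frac{1-p}{1-\varepsilon}\geqt{(ii)}\Big(1-\frac1M\Big)\log\frac1\varepsilon-\log2,
\end{equation}
where (i) is data processing under the measurement $\{\id-T,T\}$, and (ii) uses that the binary entropy is at most $\log2$. If $\varepsilon=0$, all three expressions are infinite. Minimising over $\sigma$ and taking the supremum over feasible pairs yields
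\begin{equation}
-\log\ensa(M,\NN)\le\frac M{M-1}\big(U(\NN)+\log2\big).
\end{equation}
Apply this to $\NN^{\otimes n}$, divide by $n$, and take the limit inferior first in $n$ and then in $M$. The result is the last inequality in~\eqref{eq:chain}.

\medskip\noindent\textbf{Third step: classical-quantum channels.}
Let $\NN(\cdot)=\sum_x\bra{x}\cdot\ket{x}W_x$ for some states $W_x$. Given $\omega$, write $\omega^{1/2}\proj{x}\omega^{1/2}=q(x)\psi_x$, where $q$ is a probability distribution and the $\psi_x$ are states. Then $\omega=\sum_xq(x)\psi_x$ and $\omega^{(\NN)}=\sum_xq(x)\psi_x\otimes W_x$. Data processing under the channel that reads $x$ and prepares $\psi_x$ gives $D(\omega\otimes\sigma\|\omega^{(\NN)})\le\sum_xq(x)D(\sigma\|W_x)$, with the convention $0\cdot\infty=0$. Equality holds when $\omega$ is diagonal, so
\begin{equation}\label{eq:cq}
U(\NN)=\sup_q\min_\sigma\sum_xq(x)D(\sigma\|W_x).
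\end{equation}
The same formula applies to $\NN^{\otimes n}$. If $q$ is a distribution on strings $x_1\dots x_n$ and $\bar q$ is the average of its $n$ marginals, then
\begin{equation}
\sum_{x_1,\dots,x_n}q(x_1\dots x_n)\,D\big(\sigma^{\otimes n}\,\big\|\,W_{x_1}\otimes\dots\otimes W_{x_n}\big)=n\sum_x\bar q(x)D(\sigma\|W_x).
\end{equation}
Choosing $\sigma$ optimal for $\bar q$ in~\eqref{eq:cq} shows that $U(\NN^{\otimes n})\le nU(\NN)$. The supremum in~\eqref{eq:chain} is thus attained at $k=1$.
\end{proof}

\subsection{Removing the activation}

This subsection is not needed for Theorem~\ref{thm:main}. Non-signalling codes with and without activation have been compared at the level of success probabilities in~\cite{OB}. For error exponents, Ref.~\cite{OTB} removes the activation for certain classical-quantum channels, and for all classical-quantum channels above a critical rate. In Lemma~\ref{lem:meta}, the borrowed bit serves only to make $\EE_\omega(T)$ a multiple of the identity. With a little slack in the number of messages, we can achieve this by solving a linear equation.

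\begin{prop}[Cost of removing the activation]\label{prop:activation}
For every finite-dimensional quantum channel $\NN$ and every integer $M\ge2$,
\begin{equation}
\ensa(M,\NN)\le\ens(M,\NN)\le\ensa(3M,\NN).
\end{equation}
\end{prop}

\begin{proof}
The first inequality follows by taking $K=1$. For the second, let $T$ be a test with $\EE(T)\le\frac1{3M}\id_B$, where $\EE=\EE_\omega$. By Lemma~\ref{lem:meta} and~\eqref{eq:code}, it suffices to find a test $T'\ge T$ with $\EE(T')=\frac1M\id_B$.

Put $S\coloneqq\id-T$, and define a linear map on the Hermitian operators $Z$ on $B$ by
\begin{equation}
\Delta(Z)\coloneqq Z-\EE(SZS)=\EE(T)Z+Z\,\EE(T)-\EE(TZT).
\end{equation}
Since $\pm TZT\le\|Z\|T^2\le\|Z\|T$, each of the three terms on the right has norm at most $\|Z\|/(3M)$. Hence $\|\Delta(Z)\|\le\|Z\|/M$. The series
\begin{equation}
Z_0\coloneqq\Big(1-\frac1M\Big)\sum_{j=0}^\infty\Delta^j(\id_B)
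\end{equation}
therefore converges, with $\|Z_0\|\le1$ and
\begin{equation}
Z_0=\Big(1-\frac1M\Big)\id_B+\Delta(Z_0)\ge\Big(1-\frac2M\Big)\id_B\ge0.
\end{equation}
It follows that $0\le SZ_0S\le S^2\le S$ and $\EE(SZ_0S)=Z_0-\Delta(Z_0)=(1-\frac1M)\id_B$. The operator $T'\coloneqq\id-SZ_0S$ has the required properties.
\end{proof}

\begin{cor}[Zero-rate exponent without activation]
Every finite-dimensional quantum channel satisfies $\Ens(0^+,\NN)=\Ens_0(\NN)=U^\infty(\NN)$.
\end{cor}

\begin{proof}
If $0<r<r'$, then $\lfloor e^{rn}\rfloor\ge2$ and $3\lfloor e^{rn}\rfloor\le\lfloor e^{r'n}\rfloor$ for large $n$. Proposition~\ref{prop:activation} gives
\begin{equation}\label{eq:rates}
\Ensa(r',\NN)\le\Ens(r,\NN)\le\Ensa(r,\NN).
\end{equation}
Taking $r'=2r\to0^+$ shows that $\Ens(0^+,\NN)=\Ensa(0^+,\NN)$. Similarly, the exponent for $M$ messages without activation lies between the activated exponents for $3M$ and for $M$ messages. These are monotone in $M$, so both tend to $\Ensa_0(\NN)$. The claim now follows from Theorem~\ref{thm:main}.
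\end{proof}

\section{Outlook}\label{sec:outlook}

The proof is short because the zero-rate exponent depends only on the derivative of $G_s$ at $s=0$. This also marks its limits. We make no claim that the rate $r_0$ in Proposition~\ref{prop:test} is optimal, and our argument does not recover the Petz--R\'enyi exponents that Ref.~\cite{OTB} obtains at positive rates. It would be interesting to find an equally explicit test that does.

The comparison~\eqref{eq:rates}, on the other hand, holds at all rates. It shows that activation does not change the exponent at any rate where $\Ensa(\,\cdot\,,\NN)$ is right-continuous. Our codes do use general non-signalling correlations, and the question from~\cite{qumlaut} of whether shared entanglement suffices to attain $U^\infty(\NN)$ is not addressed here.

\begin{thebibliography}{99}

\bibitem{SGB} C.~E. Shannon, R.~G. Gallager, and E.~R. Berlekamp, \emph{Lower bounds to error probability for coding on discrete memoryless channels. II}, Inf. Control \textbf{10}, 522 (1967).

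\bibitem{umlaut} F.~Girardi, A.~Oufkir, B.~Regula, M.~Tomamichel, M.~Berta, and L.~Lami, \emph{Umlaut information}, arXiv:2503.18910 (2025).

\bibitem{qumlaut} F.~Girardi, A.~Oufkir, B.~Regula, M.~Tomamichel, M.~Berta, and L.~Lami, \emph{Quantum umlaut information}, arXiv:2503.21479 (2025).

\bibitem{tumula} L.~Schmitt, F.~Girardi, and L.~Burri, \emph{Tumula information and doubly minimized Petz R\'enyi lautum information}, arXiv:2603.17005 (2026).

\bibitem{estimation} B.~Kim, D.~Ji, and K.~Jeong, \emph{Estimation of quantum umlaut information}, arXiv:2610.41282 (2026).

\bibitem{Audenaert} K.~M.~R. Audenaert, J.~Calsamiglia, R.~Mu\~noz-Tapia, E.~Bagan, Ll.~Masanes, A.~Ac\'in, and F.~Verstraete, \emph{Discriminating states: The quantum Chernoff bound}, Phys. Rev. Lett. \textbf{98}, 160501 (2007).

\bibitem{MosonyiHiai} M.~Mosonyi and F.~Hiai, \emph{On the quantum R\'enyi relative entropies and related capacity formulas}, IEEE Trans. Inf. Theory \textbf{57}, 2474 (2011).

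\bibitem{OTB} A.~Oufkir, M.~Tomamichel, and M.~Berta, \emph{Error exponent of activated non-signaling assisted classical-quantum channel coding}, arXiv:2410.01084 (2024).

\bibitem{LBR} L.~Lami, M.~Berta, and B.~Regula, \emph{Asymptotic quantification of entanglement with a single copy}, arXiv:2408.07067 (2024).

\bibitem{Lami} L.~Lami, \emph{Generalised quantum Sanov theorem revisited}, arXiv:2510.06340 (2025).

\bibitem{OgawaHayashi} T.~Ogawa and M.~Hayashi, \emph{On error exponents in quantum hypothesis testing}, IEEE Trans. Inf. Theory \textbf{50}, 1368 (2004), arXiv:quant-ph/0206151.

\bibitem{Hayashi} M.~Hayashi, \emph{Optimal sequence of quantum measurements in the sense of Stein's lemma in quantum hypothesis testing}, J. Phys. A \textbf{35}, 10759 (2002).

\bibitem{Csiszar} I.~Csisz\'ar, \emph{Sanov property, generalized $I$-projection and a conditional limit theorem}, Ann. Probab. \textbf{12}, 768 (1984).

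\bibitem{DattaRenner} N.~Datta and R.~Renner, \emph{Smooth entropies and the quantum information spectrum}, IEEE Trans. Inf. Theory \textbf{55}, 2807 (2009).

\bibitem{Belavkin} V.~P. Belavkin, \emph{Optimal multiple quantum statistical hypothesis testing}, Stochastics \textbf{1}, 315 (1975).

\bibitem{HW} P.~Hausladen and W.~K. Wootters, \emph{A `pretty good' measurement for distinguishing quantum states}, J. Mod. Opt. \textbf{41}, 2385 (1994).

\bibitem{MW} W.~Matthews and S.~Wehner, \emph{Finite blocklength converse bounds for quantum channels}, IEEE Trans. Inf. Theory \textbf{60}, 7317 (2014).

\bibitem{WXD} X.~Wang, W.~Xie, and R.~Duan, \emph{Semidefinite programming strong converse bounds for classical capacity}, IEEE Trans. Inf. Theory \textbf{64}, 640 (2018).

\bibitem{WFT} X.~Wang, K.~Fang, and M.~Tomamichel, \emph{On converse bounds for classical communication over quantum channels}, IEEE Trans. Inf. Theory \textbf{65}, 4609 (2019), arXiv:1709.05258.

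\bibitem{Bhatia} R.~Bhatia, \emph{Matrix Analysis} (Springer, New York, 1997).

\bibitem{Lindblad} G.~Lindblad, \emph{Completely positive maps and entropy inequalities}, Commun. Math. Phys. \textbf{40}, 147 (1975).

\bibitem{LM} D.~Leung and W.~Matthews, \emph{On the power of PPT-preserving and non-signalling codes}, IEEE Trans. Inf. Theory \textbf{61}, 4486 (2015).

\bibitem{DW} R.~Duan and A.~Winter, \emph{No-signalling-assisted zero-error capacity of quantum channels and an information theoretic interpretation of the Lov\'asz number}, IEEE Trans. Inf. Theory \textbf{62}, 891 (2016).

\bibitem{OB} A.~Oufkir and M.~Berta, \emph{Quantum channel coding: Approximation algorithms and strong converse exponents}, arXiv:2410.21124 (2024).

\end{thebibliography}

\end{document}
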